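# The Whole Can Exceed the Sum of Parts: Sharp Bounds for System Information Decomposition Beyond Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** System Information Decomposition (SID), axiomatized by Lyu, Clark and Raviv, splits the joint entropy $H$ of three random variables into atoms indexed by a half lattice of antichains. For a suitable redundancy, these atoms are nonnegative and sum to at least $H$. We ask whether the whole stays below the sum of its parts in larger systems. We extend the axioms to $n$ finite-valued variables, with a monotone, nonnegative redundancy that equals mutual information on pairs, and show that they can always be satisfied. For $n\ge3$, every system has a decomposition whose atoms sum to between $\bigl(1-\frac14\lfloor (n-4)^2/4\rfloor\bigr)H$ and $nH/2$, and each endpoint is forced on some system. Thus the sum can be kept at least $H$ for up to five variables but not for six, and for nine it can be forced below zero. The proof rests on a sharp entropy inequality of Mantel type. We also show that the worst-case mass of negative atoms forced by the axioms is $(\frac18+o(1))n^2H$. It becomes $\Theta(\sqrt n)H$ if redundancy need not be monotone or nonnegative, and $3^{n-O(\log n)}H$ if redundancy must also count shared independent symbols correctly.

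## I. Introduction

Partial Information Decomposition (PID) [1] divides the information that several sources carry about a target into atoms, and requires that the whole equal the sum of its parts (WESP). With three sources, this requirement conflicts with nonnegativity and other natural properties [2], [3]. Building on [4], Lyu, Clark and Raviv [5] proposed to give up WESP. Their System Information Decomposition (SID) treats three variables with no separate target. It keeps only the antichains that contain a singleton, and recovers the joint entropy by summing all atoms except one synergy atom. If the redundancy is taken to be the least pairwise mutual information, as in Rosas et al. [6], all atoms are nonnegative. The whole is then at most the sum of its parts, which is the phenomenon named in the title of [5].

However, little is known about SID for more variables. The discussion in [5] suggests extending the half lattice through the chain rule. The impossibility theorems of [5] and its sequel [7] do not decide what happens then, since they use a target different from the sources. A related construction with different atoms [8] also leaves general systems open. The closest obstruction is Jakobsen's four-variable mutual information matrix that is not positive semidefinite [9], which rules out nonnegative SID atoms. It leaves open the question studied here: *once WESP is abandoned, can the whole always be kept below the sum of its parts, and if not, by how much does this fail?*

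This paper makes three contributions. (i) We extend the SID axioms to any number of finite-valued variables, and show that every monotone, nonnegative redundancy with the correct values on single variables and pairs extends to a full decomposition. (ii) For every $n\ge3$, we determine the exact extremes of the sum of parts that these axioms force. The inequality in the title of [5] can always be maintained, in weak form, if and only if $n\le5$. (iii) We determine the worst-case mass of negative atoms asymptotically, including the leading constant, and show how it changes when the axioms are weakened or strengthened. The obstructions use the summation rule only for one and two variables, so no other choice of rule for larger groups avoids them.

Section II sets up the framework. Section III treats the sum of parts, Section IV treats negative atoms, and Section V discusses the results. The longer proofs are in the appendix.

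## II. System Information Decomposition for $n$ Variables

A *system* is a tuple $\mathbf S=(S_1,\dots,S_n)$ of finite-valued random variables with $H:=H(\mathbf S)>0$. Write $S_B=(S_k)_{k\in B}$, $H_k=H(S_k)$ and $I_{kl}=I(S_k;S_l)$. For a real number $x$, let $x^\pm=\max\{\pm x,0\}$.

**Definition 1 (Half Lattice).** Let $\mathcal A^*_n$ be the set of antichains $\alpha$ of nonempty subsets of $[n]$ for which
$$K(\alpha):=\{k:\{k\}\in\alpha\}$$
is nonempty. Write $\beta\preceq\alpha$ if every member of $\alpha$ contains a member of $\beta$.

Given *atoms* $\Psi:\mathcal A_n^*\to\mathbb R$, put $\operatorname{Red}(\alpha)=\sum_{\beta\preceq\alpha}\Psi(\beta)$. The atoms of a subsystem are obtained by restricting $\operatorname{Red}$ to its half lattice and applying Möbius inversion. This builds in subsystem consistency in the form of [5, Corollary 1].

For a list $\sigma=(k_1,\dots,k_m)$ of distinct indices, let $\mathcal O_\sigma$ consist of those $\alpha$ such that, for some $j$, we have $\{k_j\}\in\alpha$ and no member of $\alpha$ is contained in $\{k_1,\dots,k_{j-1}\}$.

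**SID Axiom 1 (Summation).** For every such list,
$$H(S_{k_1},\dots,S_{k_m})=\sum_{\alpha\in\mathcal O_\sigma}\Psi(\alpha).$$

**SID Axiom 2 (Monotonicity).** If $\beta\preceq\alpha$, then $0\le\operatorname{Red}(\beta)\le\operatorname{Red}(\alpha)$.

**Definition 2.** An *SID* of $\mathbf S$ is a function $\Psi$ satisfying both axioms. Its *sum of parts* and *negative mass* are
$$\Sigma(\Psi)=\sum_\alpha\Psi(\alpha),\qquad \operatorname{Neg}(\Psi)=\sum_\alpha\Psi(\alpha)^-.$$

For $n=3$ this is the framework of [5] with nonnegative redundancy; see Appendix A. The next lemma shows that the summation rule is equivalent to self-redundancy between a variable and a group.

**Lemma 1.** Axiom 1 holds if and only if, for all $k$ and all nonempty $B\not\ni k$,
$$\operatorname{Red}(\{\{k\}\})=H_k,\qquad \operatorname{Red}(\{\{k\},B\})=I(S_k;S_B).\tag{1}$$

*Proof.* Let $D(k|B)$ consist of the antichains that contain $\{k\}$ and have no member inside $B$. Its atoms sum to $\operatorname{Red}(\{\{k\}\})-\operatorname{Red}(\{\{k\},B\})$, where the second term is omitted if $B=\varnothing$. The set $\mathcal O_\sigma$ is the disjoint union of the sets $D(k_j|\{k_1,\dots,k_{j-1}\})$. By the chain rule, Axiom 1 therefore says exactly that the atoms of each $D(k|B)$ sum to $H(S_k|S_B)$. ∎

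For nonempty $K\subseteq[n]$, let $R(K)=\operatorname{Red}(\{\{k\}:k\in K\})$ be the redundancy of the variables in $K$. Every SID satisfies
$$R(\{k\})=H_k,\qquad R(\{k,l\})=I_{kl},\qquad 0\le R(L)\le R(K)\quad(K\subseteq L).\tag{2}$$
Call any function satisfying (2) a *redundancy profile*. One example assigns to each set of three or more variables its Gács–Körner common information [10], the largest entropy of a variable that is a function of each of them. This is the choice made in [5] for triples. The following lemma is proved in Appendix B1.

**Lemma 2 (Extension).** Every redundancy profile is the profile of an SID with $\operatorname{Neg}(\Psi)\le3^nH$.

Finally, let $m(K)$ be the sum of the atoms with $K(\alpha)=K$. Since $R(K)=\sum_{L\supseteq K}m(L)$, inclusion–exclusion gives
$$m(K)=\sum_{L\supseteq K}(-1)^{|L\setminus K|}R(L),\qquad \Sigma(\Psi)=\sum_{K\ne\varnothing}(-1)^{|K|+1}R(K).\tag{3}$$
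Also $\operatorname{Neg}(\Psi)\ge\sum_K m(K)^-$.

## III. The Whole and the Sum of Parts

Let $\lambda_n=1-\frac14\lfloor(n-4)^2/4\rfloor$. Its first values are as follows.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\lambda_n$ | 1 | 1 | 1 | 3/4 | 1/2 | 0 | −1/2 |

**Theorem 1 (Range of the Sum of Parts).** Let $n\ge3$. Every system of $n$ variables has an SID with
$$\lambda_nH\le\Sigma(\Psi)\le\frac n2H.$$
For each endpoint there is a system on which every SID attains it. In particular, all $n$-variable systems have an SID with $H\le\Sigma(\Psi)$ if and only if $n\le5$.

The six-variable counterexample is simple. Take a uniformly random $3\times3$ array of bits in which every row and column has even parity. Let the variables be its three rows and three columns. Each has two bits of entropy, and each row shares one bit with each column. Any three of the variables include an independent pair, so all higher redundancies vanish. By (3), the parts sum to $12-9=3$ bits, while the whole has $4$ bits. The following family generalizes this example.

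*Grid system $\mathbf G(a,b)$.* Let $a\ge2$ and $b\ge0$, and let $q$ be a prime with $q+1\ge\max\{a,b\}$. Choose pairwise linearly independent vectors $u_1,\dots,u_{q+1}\in\mathbb F_q^2$, and let $Z$ be a uniform $2\times2$ matrix over $\mathbb F_q$. The variables are the *rows* $u_i^{\mathsf T}Z$ for $i\le a$ and the *columns* $Zu_j$ for $j\le b$.

**Lemma 3.** In units of $\log q$, the system $\mathbf G(a,b)$ has $H=4$. Each of its SIDs satisfies
$$\Sigma(\Psi)=4-(a-2)(b-2),\qquad \operatorname{Neg}(\Psi)\ge2ab-2(a+b).$$

*Proof.* Each variable has entropy $2$. Any two rows are independent and determine $Z$, and the same holds for two columns. The spaces of linear forms observed by a row and by a column meet in the span of $u_i^{\mathsf T}Zu_j$, so their mutual information is $1$. By (2), $R$ vanishes on all sets of size at least three. Now (3) gives $\Sigma(\Psi)=2(a+b)-ab$. It also gives $m(\{k\})=2-b$ for each row and $m(\{k\})=2-a$ for each column. ∎

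The main step is to show that no system is worse than a balanced grid. This is the content of the following inequality, proved in Appendix B2.

**Lemma 4 (Mantel-type Entropy Inequality).** Every system of $n\ge3$ variables satisfies
$$\sum_kH_k-\sum_{k<l}I_{kl}+\sum_{j<k<l}\min\{I_{jk},I_{jl},I_{kl}\}\ \ge\ \lambda_nH.\tag{4}$$

For sets, with sizes of intersections in place of mutual informations, the Bonferroni inequalities give (4) with $1$ in place of $\lambda_n$. Lemma 4 gives the exact loss in passing from sets to random variables. As in Mantel's theorem on triangle-free graphs, the extreme is attained on a balanced complete bipartite graph, here the graph of dependent pairs.

*Proof of Theorem 1.* For $\theta\in[0,1]$, define a redundancy profile by
$$R(\{j,k,l\})=\theta\min\{I_{jk},I_{jl},I_{kl}\},$$
with $R=0$ on larger sets. Lemma 2 extends it to an SID. By (3), its sum of parts $\Sigma_\theta$ is affine and nondecreasing in $\theta$. Lemma 4 gives $\Sigma_1\ge\lambda_nH$, and
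$$\Sigma_0\le\sum_kH_k-\frac1{n-1}\sum_{k<l}I_{kl}=\frac1{n-1}\sum_{k<l}H(S_k,S_l)\le\frac n2H.$$
Hence some $\Sigma_\theta$ lies in the required interval. By Lemma 3, the lower endpoint is forced on $\mathbf G(\lceil n/2\rceil,\lfloor n/2\rfloor)$ and the upper endpoint on $\mathbf G(n,0)$. ∎

## IV. Unavoidable Negative Atoms

A negative sum requires negative parts. To measure how large they must be, define
$$\nu_n=\sup_{\mathbf S}\ \inf_\Psi\ \frac{\operatorname{Neg}(\Psi)}{H(\mathbf S)},$$
where $\mathbf S$ ranges over $n$-variable systems and $\Psi$ over the SIDs of $\mathbf S$. The decomposition may be chosen separately for each system.

**Theorem 2 (Negative Mass).** We have $\nu_n=0$ if and only if $n\le3$. Moreover,
$$\frac{\lfloor n^2/4\rfloor-n}{2}\le\nu_n\le\Bigl(\frac18+o(1)\Bigr)n^2.$$

The decompositions in Theorem 1 do not give this upper bound. For $\theta=1$ they have negative mass of order at least $n^3H$ when all variables coincide. The following lemma, proved in Appendix B3, uses a different construction.

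**Lemma 5.** For every $\delta>0$ and all sufficiently large $n$, every $n$-variable system has an SID with $\operatorname{Neg}(\Psi)\le(\frac18+\delta)n^2H$.

*Proof of Theorem 2.* The bounds follow from Lemma 3 for a balanced grid and from Lemma 5. The case $n\le2$ is immediate.

For $n=3$, take $R([3])=\min_{k<l}I_{kl}$, following [6]. By (1), the remaining atoms are $I_{kl}-R([3])$, the conditional entropies $H(S_j|S_k,S_l)$, and three copies of $R([3])-I_{kl}+I(S_k;S_l|S_j)$. The last expression does not depend on the order of the indices, so all atoms are nonnegative.

For $n\ge4$, take Jakobsen's system [9] $(X,Y,X\oplus Y,(X,Y))$, with $X,Y$ independent fair bits, and pad it with constants. Here $R$ vanishes on triples, so $m(\{4\})=2-3<0$. ∎

The quadratic growth depends on what is asked of redundancy. The following requirement is met by the Gács–Körner profile.

**Property 1 (Symbol Counting).** Suppose that, up to relabeling their values, the variables $S_k$, $k\in K$, are subtuples of one tuple of independent random variables. Then $R(K)$ is the entropy of the coordinates common to all of them.

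**Theorem 3 (Dependence on the Axioms).** In the definition of $\nu_n$:

(i) if $\Psi$ need only satisfy Axiom 1, the value is $\Theta(\sqrt n)$;

(ii) if $\Psi$ must satisfy both axioms and Property 1, the value is $\Omega(3^n/n^2)$ and at most $3^n$.

The proof is in Appendix B4.

## V. Discussion

*What a summation rule can repair.* By Lemma 2, the partial summation of [5] extends to every number of variables. What does not extend is its interpretation as a correction for overcounting. On $\mathbf G(4,4)$ the atoms sum to zero, so the atoms omitted from the joint entropy have total value $-H$. This conclusion uses only (2) and (3), and so it survives any change to the summation rules for three or more variables. The lower bounds on negative mass also survive adding antichains without singletons, since these do not affect $m(K)$ for $K\neq\varnothing$. Thus the lower bound in Theorem 2 applies to any entropy decomposition on the full antichain lattice [11] whose redundancy satisfies (2).

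*Limitations and open questions.* Theorems 1 and 2 describe what the axioms force, and a particular redundancy measure can do much worse. Under Property 1, for example, the whole can exceed the sum of parts already at $n=4$ (Appendix B4). In Lemma 5, the redundancy of a set may depend on variables outside that set, and we do not know whether the constant $1/8$ is attainable without this dependence. The exact value of $\nu_n$ also remains open. So does the case of a fixed alphabet, since the grid systems use alphabets that grow with $n$.

## Appendix

### A. Comparison with Three-variable SID

Let $n=3$. The set $\mathcal O_{(i)}$ consists of the antichains containing $\{i\}$, and $\mathcal O_{(i,k)}$ of those containing $\{i\}$ or $\{k\}$. The set $\mathcal O_{(i,k,j)}$ omits only $\{\{j\},\{i,k\}\}$. These are the summation rules of [5].

The commutativity axiom of [5] is automatic because antichains are unordered, and its self-redundancy axiom is part of (1). Given (1), our Axiom 2 reduces to $0\le R([3])\le\min_{k<l}I_{kl}$. This is the monotonicity axiom of [5] together with nonnegativity of redundancy.

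### B. Proofs of Main Results

We use two Shannon inequalities, valid for distinct indices:
$$I_{vw}+I_{vw'}\le I(S_v;S_w,S_{w'})+I_{ww'},\tag{5}$$
$$H_k+H_l\le H+I_{kl}.\tag{6}$$
The first restates $I(S_w;S_{w'}|S_v)\ge0$, and the second restates $H(S_k,S_l)\le H$.

We also need a way to build an SID one level at a time, in the spirit of the minimum-based redundancies of [1], [6]. For $0\le t<H$, let $G_t$ be the graph with vertices $\{k:H_k>t\}$ and edges $\{kl:I_{kl}>t\}$. Let $\Delta_t$ be a simplicial complex, with the empty face omitted, whose vertices and edges are exactly those of $G_t$. For a face $K$, put
$$\operatorname{st}(K)=\{l:K\cup\{l\}\in\Delta_t\}.$$

A *block* $\mathcal B$ is either a single face, or a family of faces of size at least two on which $\operatorname{st}$ is constant. By Möbius inversion, for all nonempty $K$,
$$\mathbf 1[K\in\mathcal B]=\sum_{J\neq\varnothing}c_J\,\mathbf 1[K\subseteq J],\qquad c_J=\sum_{L\in\mathcal B,\ L\supseteq J}(-1)^{|L\setminus J|}.$$
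The *cost* of the block is $\sum_Jc_J^-$. A single vertex costs $0$, a single edge costs $2$, and a single face $K$ costs at most $2^{|K|}$.

**Lemma 6 (Layering).** Suppose each $\Delta_t$ is partitioned into blocks of total cost $c(t)$, with all choices piecewise constant in $t$. Then there is an SID with
$$R(K)=\int_0^H\mathbf 1[K\in\Delta_t]\,dt,\qquad \operatorname{Neg}(\Psi)\le\int_0^Hc(t)\,dt.$$

*Proof.* For each face of $\Delta_t$, define an upward closed family of nonempty sets:
$$U_t(\{k\})=\{B:I(S_k;S_B)>t\},\qquad U_t(K)=\{B:B\cap\operatorname{st}(K)\ne\varnothing\}\quad(|K|\ge2).$$
In both cases $\{k\}\in U_t(K)$ for all $k\in K$.

If $\varnothing\ne K'\subsetneq K$, then $U_t(K)\subseteq U_t(K')$. For $|K'|\ge2$ this holds because $\operatorname{st}(K)\subseteq\operatorname{st}(K')$. For $K'=\{k\}$, every $l\in\operatorname{st}(K)$ equals $k$ or is adjacent to $k$ in $G_t$, so every $B\ni l$ has $I(S_k;S_B)>t$.

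Let $r_t(\alpha)=1$ if $K(\alpha)\in\Delta_t$ and $\alpha\subseteq U_t(K(\alpha))$, and let $r_t(\alpha)=0$ otherwise. Define
$$\operatorname{Red}(\alpha)=\int_0^Hr_t(\alpha)\,dt.$$
Equation (1) and the formula for $R$ follow directly. If $\beta\preceq\alpha$ and $r_t(\beta)=1$, then $K(\alpha)\subseteq K(\beta)$ is a face. Every member of $\alpha$ lies in $U_t(K(\beta))\subseteq U_t(K(\alpha))$, so $r_t(\alpha)=1$. This proves Axiom 2.

To find the atoms, fix a block $\mathcal B$, on which $U_t$ has a constant value $U$. If $c_J\ne0$, then $J$ lies in a face of $\mathcal B$, so the family
$$\{\{j\}:j\in J\}\cup\{B\in U:|B|\ge2\}$$
is upward closed. Let $\gamma(J,U)\in\mathcal A_n^*$ be its set of minimal members. Then $\gamma(J,U)\preceq\alpha$ exactly when $K(\alpha)\subseteq J$ and all nonsingleton members of $\alpha$ lie in $U$. Hence
$$\sum_Jc_J\,\mathbf 1[\gamma(J,U)\preceq\alpha]=\mathbf 1[K(\alpha)\in\mathcal B]\,r_t(\alpha).$$
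So the atoms of $r_t$ are obtained by placing weight $c_J$ on $\gamma(J,U)$ for every block. Their negative mass is at most $c(t)$, and integration completes the proof. ∎

#### 1) Proof of Lemma 2

Take $\Delta_t=\{K:R(K)>t\}$, which has the required form by (2), and make each face its own block. The total cost is at most $\sum_K2^{|K|}\le3^n$. Apply Lemma 6. ∎

#### 2) Proof of Lemma 4

Let $\Phi(\mathbf S)$ be $H(\mathbf S)$ minus the left side of (4). It vanishes for a single variable. We show that for every $n\ge2$ there is a vertex $v$ with
$$\Phi(\mathbf S)-\Phi(S_{[n]\setminus v})\le\bigl(\lfloor n/2\rfloor-2\bigr)^+\frac H4.\tag{7}$$
The argument also covers $H=0$. The lemma then follows by induction, because deleting a variable cannot increase $H$, and
$$\sum_{j=1}^n(\lfloor j/2\rfloor-2)^+=\lfloor(n-4)^2/4\rfloor\qquad(n\ge3).$$
The left side of (7) equals $L-J$, where $J=I(S_v;S_{[n]\setminus v})\le H_v$ and
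$$L=\sum_{w\ne v}I_{vw}-\sum_{\{w,w'\}\not\ni v}\min\{I_{vw},I_{vw'},I_{ww'}\}.$$

**Step 1: Choosing the vertex.** Order all pairs by mutual information, breaking ties once and for all. Each triple then has a unique weakest pair. Let $G$ be the graph on $[n]$ whose edges are the pairs that are weakest in no triple. This is a relative neighbourhood graph [12], and the same pruning is applied to mutual information networks in [13]. By construction, $G$ has no triangle.

Call a vertex *low* if its degree is at most $n/2$, and *high* otherwise. Adjacent vertices have disjoint neighbourhoods, so every neighbour of a high vertex is low. In particular, low vertices exist. Let $v$ be a low vertex of least entropy, and put $\tau=(2H_v-H)^+$. Using (6),
$$J\le\frac{H+\tau}2,\qquad I_{kl}\ge\tau\quad\text{for all distinct low }k,l.\tag{8}$$

**Step 2: Bounding $L$.** Let $W$ be the neighbourhood of $v$ and let $d=|W|\le\lfloor n/2\rfloor$. Let $Q$ be the sum of $I_{ww'}$ over unordered pairs in $W$. Let $C$ be the sum of $I_{vu}$ over the vertices $u\ne v$ having at least two neighbours in $W$. Such vertices lie outside $W$.

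Sort the triples containing $v$ by their weakest pair. For $w,w'\in W$, the weakest pair of $\{v,w,w'\}$ is $ww'$. For $u\notin W\cup\{v\}$, the pair $vu$ is weakest in at least one triple. It is weakest in $\{v,u,w\}$ for every neighbour $w\in W$ of $u$, and hence in at least two triples if $u$ contributes to $C$. Therefore
$$L\le\sum_{w\in W}I_{vw}-Q-C.$$

If $d\le2$, this gives $L\le J$, by (5) when $d=2$, and (7) follows. Suppose $d\ge3$. Summing (5) over pairs in $W$ gives
$$\sum_{w\in W}I_{vw}\le\frac d2J+\frac Q{d-1}.$$
Together with (8), this yields
$$L-J\le\frac{d-2}4H+\Bigl[\frac{d-2}4\tau-\frac{d-2}{d-1}Q-C\Bigr].$$

**Step 3: The bracket is not positive.** If $W$ contains at most one high vertex, then (8) gives $Q\ge\binom{d-1}2\tau$. Thus $Q/(d-1)\ge\tau/2$, which suffices.

Otherwise, take two high vertices in $W$. Their degrees sum to at least $n+1$, and their neighbourhoods avoid $W$. They therefore have at least $(n+1)-(n-d)=d+1$ common neighbours. At least $d$ of these differ from $v$, and all are low. By (8), $C\ge d\tau$, which again suffices. This proves (7). ∎

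#### 3) Proof of Lemma 5

Besides Ramsey's theorem, we use two published results.

- The edges of any graph on $p$ vertices can be partitioned into cliques whose numbers of vertices sum to at most $p^2/2$ [14]–[16].
- A bipartite graph with $r$ vertices on each side and no four-cycle has at most $2r^{3/2}$ edges [17].

Choose units so that $H=1$. Fix $\varepsilon>0$ and an integer $r\ge2$.

**Step 1: Grouping the variables.** Colour each pair $kl$ by $\lfloor I_{kl}/\varepsilon\rfloor$. By Ramsey's theorem, we can remove disjoint monochromatic $r$-sets, called *groups*, until fewer than $n_0=n_0(\varepsilon,r)$ vertices remain. Assume $n\ge n_0$. Each group has a *level* $\ell\in[0,1]$ such that $\ell\le I_{kl}<\ell+\varepsilon$ for all pairs inside it. Write $\ell_k$ for the level of the group containing $k$.

Call a pair *exceptional* if it contains an ungrouped vertex, or if it joins distinct groups and
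$$4I_{kl}>1+2\min\{\ell_k,\ell_l\}+\max\{\ell_k,\ell_l\}+3\varepsilon.\tag{9}$$
Applying (5) twice and (6) once gives
$$I_{kl}+I_{k'l}+I_{kl'}+I_{k'l'}\le1+2I_{kk'}+I_{ll'}.$$
Take $k,k'$ in one group and $l,l'$ in another of equal or higher level. The inequality shows that the exceptional pairs between these groups contain no four-cycle. In total there are thus at most $n_0n+n^2/\sqrt r$ exceptional pairs.

**Step 2: Building the complexes.** Fix $t$, and call a group *full* if its level exceeds $t$. A full group is a clique of $G_t$. Let $\Delta_t$ consist of the vertices of $G_t$, each its own block, and the following faces.

(a) Take every clique of $G_t$ of size at least two that lies inside a group, each as its own block. The total cost is at most $3^rn$.

(b) For each pair of groups at least one of which is full, choose a full one, $A$. For each $v$ in the other group, let $A'$ be its set of $G_t$-neighbours in $A$. If $A'\ne\varnothing$, add the block of faces $\{v\}\cup A''$ with $\varnothing\ne A''\subseteq A'$. Its indicator is
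$$\mathbf 1[K\subseteq A'\cup\{v\}]-\mathbf 1[K\subseteq A']-\mathbf 1[K\subseteq\{v\}],$$
so it costs $2$. The total cost is at most $n^2/r$.

(c) Add each remaining exceptional edge of $G_t$ as its own block. The total cost is at most $2n_0n+2n^2/\sqrt r$.

(d) The edges still remaining form a graph $G'_t$ on the grouped vertices with $\ell_k\le t$. Partition its edges into cliques with the least possible total number of vertices, $\kappa(t)$. For each clique $C$, add the block of its subsets of size at least two. Its indicator is $\mathbf 1[K\subseteq C]-\sum_{k\in C}\mathbf 1[K\subseteq\{k\}]$, so it costs $|C|$. The total cost is $\kappa(t)$.

These faces are closed under taking nonempty subsets, and their edges are exactly those of $G_t$. Every face in (b) or (d) contains an edge between two groups, and all faces containing that edge belong to one block. Hence $\operatorname{st}$ is constant on each such block, equal to $A'\cup\{v\}$ or $C$. The choices can be made piecewise constant in $t$, so Lemma 6 gives an SID with
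$$\operatorname{Neg}(\Psi)\le\int_0^1\kappa(t)\,dt+\Bigl(\frac1r+\frac2{\sqrt r}\Bigr)n^2+(3^r+2n_0)n.\tag{10}$$

**Step 3: Integrating the cost.** Let $F(t)$ be the fraction of grouped vertices with $\ell_k\le t$. Let $\mu$ be the least $t\ge0$ with $F(t)\ge\frac12$, and put $T=(1+3\mu)/4\in[\mu,1]$. The clique partition theorem gives $\kappa(t)\le n^2F(t)^2/2$. Hence
$$\frac1{n^2}\int_0^T\kappa\le\frac\mu8+\int_\mu^T\frac{F^2}2.\tag{11}$$

For $t\ge T$ we use instead that $\kappa(t)$ is at most twice the number of edges of $G'_t$. Put $x_k=(\min\{\ell_k,T\}-\mu)^+$. Consider a nonexceptional pair joining distinct groups, with $\ell_k\le\ell_l$, and let $y=(\ell_l-T)^+$. Then $\ell_k\le\mu+x_k+y$ and $\ell_l\le\mu+x_l+y$. Since (9) fails,
$$I_{kl}\le T+\frac{2x_k+x_l}4+y+\varepsilon.$$
For $t\ge T$, this pair can belong to $G'_t$ only when $T+y\le t<I_{kl}$. That range has length at most $(2x_k+x_l)/4+\varepsilon$.

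For two independent uniformly random grouped vertices $k,l$,
$$\mathbb E\min\{x_k,x_l\}=\int_\mu^T(1-F)^2,\qquad \mathbb E\max\{x_k,x_l\}=\int_\mu^T(1-F^2).$$
Summing over ordered pairs therefore gives
$$\frac1{n^2}\int_T^1\kappa\le\varepsilon+\int_\mu^T\Bigl(\frac{(1-F)^2}2+\frac{1-F^2}4\Bigr).\tag{12}$$

The integrands on the right of (11) and (12) add up to $\frac34-F+\frac34F^2$. This convex function is at most $\frac12$ for $\frac12\le F\le1$. Since $T-\mu=(1-\mu)/4$,
$$\frac1{n^2}\int_0^1\kappa\le\frac\mu8+\frac{1-\mu}8+\varepsilon=\frac18+\varepsilon.$$
Choose $\varepsilon$ small, $r$ large, and then $n$ large in (10). ∎

#### 4) Proof of Theorem 3

**Part (i), upper bound.** Let $M$ be the matrix with off-diagonal entries $I_{kl}$ and zero diagonal. We first show, by a standard duality argument, that
$$M=\sum_{K\neq\varnothing}w_K\mathbf 1_K\mathbf 1_K^{\mathsf T}\qquad\text{with}\qquad\sum_K|w_K|\le8\sqrt{2n}\,H.\tag{13}$$
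The matrices $\mathbf 1_K\mathbf 1_K^{\mathsf T}$ span the symmetric matrices. By linear programming duality, the least possible $\sum|w_K|$ is the maximum of $\sum_{k,l}C_{kl}M_{kl}$ over symmetric $C$ such that $p(K):=\mathbf 1_K^{\mathsf T}C\mathbf 1_K\in[-1,1]$ for all $K$. For such $C$,
$$2\,\mathbf 1_A^{\mathsf T}C\mathbf 1_B=p(A\cup B)+p(A\cap B)-p(A\setminus B)-p(B\setminus A).$$
Hence $|x^{\mathsf T}Cy|\le8$ for all sign vectors $x,y$. For uniform random signs $y$, Khintchine's inequality [18] states that $\mathbb E|\langle c,y\rangle|\ge\|c\|_2/\sqrt2$. Applying it to each row of $C$ gives
$$8\ge\mathbb E\|Cy\|_1\ge\frac1{\sqrt{2n}}\sum_{k,l}|C_{kl}|.$$
Since $|M_{kl}|\le H$, this proves (13).

Use the antichains $\gamma(J,U)$ from the proof of Lemma 6. Place weight $w_K$ on $\gamma(K,U)$, with $U$ the family of all nonempty sets. This contributes $I_{kl}$ to $\operatorname{Red}(\{\{k\},\{l\}\})$, and $M_{kk}=0$ to the other redundancies in (1). Next, for each $k$ and $0\le t<H_k$, place weight $dt$ on $\gamma(\{k\},U_t(\{k\}))$. This contributes nothing to $\operatorname{Red}(\{\{k\},\{l\}\})$ and supplies all other values in (1). Thus Axiom 1 holds, with negative mass at most $8\sqrt{2n}\,H$.

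**Part (i), lower bound.** Let $d=2^s$ be the largest power of two with $2(d-1)\le n$, and assume $s\ge2$. Take independent fair bits $Z_u$, $u\in\mathbb F_2^s$. For nonzero $x,y\in\mathbb F_2^s$, define
$$X_x=(Z_u\oplus Z_{u+x})_u,\qquad Y_y=(Z_u)_{u\cdot y=0},$$
and pad the system with constants. Then $H\le d$, and each $X_x$ and $Y_y$ has entropy $d/2$.

The linear forms observed by $X_x$ are those whose coefficients are invariant under translation by $x$. Those observed by $Y_y$ are supported on $y^\perp$. Consequently $I(X_x;Y_y)$ equals $d/4$ if $x\cdot y=0$, and $0$ otherwise.

For a set $K$ of variables, let $A=\{x:X_x\in K\}$ and $B=\{y:Y_y\in K\}$, and put
$$f(K)=\frac{\sqrt d}2(|A|+|B|)-\sum_{x\in A,\,y\in B}(-1)^{x\cdot y}.$$
The Hadamard matrix $((-1)^{x\cdot y})$ has norm $\sqrt d$, so the last sum has absolute value at most $\sqrt{d|A||B|}$. Thus $0\le f(K)\le2\sqrt d\,(d-1)$. By (1),
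$$-2\sqrt d\,(d-1)\operatorname{Neg}(\Psi)\le\sum_\alpha\Psi(\alpha)f(K(\alpha))=d(d-1)\Bigl(\frac{\sqrt d}2-\frac{d-2}8\Bigr).$$
Hence $\operatorname{Neg}(\Psi)/H\ge\frac{d-2}{16\sqrt d}-\frac14=\Omega(\sqrt n)$.

**Part (ii).** A variable that is a function of each of several subtuples of an independent tuple depends only on their common coordinates. So the Gács–Körner profile satisfies Property 1, and Lemma 2 gives the upper bound.

For the lower bound, take a prime $q\ge n$ and an integer $2\le d\le n$. Let $Z$ be a uniformly random linear functional on the polynomials of degree less than $d$ over $\mathbb F_q$. Let $S_k$ be its restriction to the polynomials vanishing at $k$. In units of $\log q$, we have $H=d$.

For any $d$-set $D\subseteq[n]$, the values of $Z$ on the Lagrange basis for $D$ are independent and uniform. For $k\in D$, the variable $S_k$ records all of them except the one indexed by $k$. Property 1 and Axiom 2 therefore force $R(K)=(d-|K|)^+$ for every $K$.

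Let $|K|=j$ with $1\le j<d$ and $j\le n-2$. By (3), $m(K)$ is the coefficient of $z^{d-j-1}$ in $(1-z)^{n-j}(1-z)^{-2}$, that is,
$$m(K)=(-1)^{d-j-1}\binom{n-j-2}{d-j-1}.$$
Take $j=\lfloor n/3\rfloor$, and choose $d\in\{2j,2j+1\}$ so that $d-j-1$ is odd. By Stirling's formula,
$$\operatorname{Neg}(\Psi)\ge\binom nj\binom{n-j-2}{d-j-1}=\Omega(3^n/n).$$
Dividing by $H=d\le n$ completes the proof. ∎

The same system with $n=4$ and $d=3$ has $\Sigma(\Psi)=8-6=2$ and $H=3$. This is the example mentioned in Section V.
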